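# Risk-Averse Stochastic Shortest Path Planning under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic shortest path problem with a nested risk objective when the state is hidden. Ahmadi, Dixit, Burdick, and Ames stated a Bellman theorem for the fully observed problem and left partial observation for future work. We prove a corrected theorem for partially observable MDPs that allows convex risk measures, costs of either sign, and policies that never reach the goal. Value iteration converges uniformly and geometrically. Among regular law-invariant risk measures, we identify those for which the risk-neutral assumptions suffice. We then determine how much memory risk aversion requires. For non-negative costs, a regular law-invariant coherent measure, and beliefs supported on at most $m$ states, $\tilde O(\delta^{-(m-1)})$ controller states suffice for accuracy $\delta$. For $m\ge3$, this exponent is optimal for every such measure other than the expectation, including conditional-value-at-risk (CVaR) and entropic-value-at-risk (EVaR). For the expectation, half the exponent suffices.

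## I. Introduction

In a stochastic shortest path (SSP) problem, an agent steers a random system to a goal at least total cost. The classical theory [2] supposes that the agent sees the state and cares only about the expected cost. A robot on unfamiliar terrain usually fits neither description: its sensors are noisy, and a single bad run can end its mission.

Nested Markov risk measures [4] account for bad runs while preserving dynamic programming. Ahmadi, Dixit, Burdick, and Ames [1] applied them to finite Markov decision processes (MDPs) with non-negative costs in which every policy reaches the goal. Their Theorem 1 asserts, for coherent risk measures, that value iteration converges, that the Bellman and policy evaluation equations have unique solutions, and that greedy policies are optimal. The statement needs a further hypothesis, because the nested CVaR of a transient chain can be infinite. This phenomenon was already known to Çavuş and Ruszczyński [5], and we recall it in Example 1.

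The closest earlier results are [5], which treats coherent risk on Borel spaces under risk-transience conditions, and the theorem of Patek [3] for partially observable MDPs (POMDPs) with expected costs. With full observation, coherent risk also leads to SSP games [6], [7] and undiscounted robust MDPs [8], [9], whose theory concerns finite state spaces. Nested risk in POMDPs has been studied with a finite horizon [10], [11] or with discounting [12], [13]. The trade-off between controller memory and expected performance is studied in [14].

In this paper, we obtain the following results.

- All four conclusions of [1, Theorem 1] hold for POMDPs with convex risk and signed costs, provided a proper policy exists at each belief and improper policies have infinite risk (Theorem 1). These assumptions are pointwise, yet convergence is uniform and geometric.
- We characterize the regular law-invariant measures for which risk-neutral well-posedness implies risk-averse well-posedness (Theorem 2). For the remaining coherent ones, well-posedness is undecidable (Proposition 3).
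- We construct near-optimal finite-state controllers (Theorem 3) and prove a matching lower bound on the exponent of their size (Theorem 4). Without discounting, even the existence of a finite-state controller with finite risk requires an argument (Lemma 4).

Section II fixes the model. Section III states the problem and proves that it is well posed. Section IV contains the Bellman theorem. Section V constructs the controllers, Section VI gives the worst-case example, and Section VII concludes.

**Notation:** $\Delta(\mathcal S)$ is the set of probability vectors on $\mathcal S$, $\|\cdot\|$ is the supremum norm, and $1_A$ is the indicator of $A$. A real number also denotes the corresponding constant function. The symbol $\tilde O$ hides powers of $\log(1/\delta)$.

## II. Preliminaries

**Definition 1 (POMDP).** A POMDP consists of:

- a set $\mathcal S$ of $n$ non-goal states and an absorbing, cost-free goal state;
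- finite sets $Act$ of actions and $\mathcal O$ of observations;
- probabilities $T(s',o\mid s,\alpha)$ of moving to $s'\in\mathcal S$ and observing $o\in\mathcal O$; with the remaining probability the system moves to the goal and emits a special observation $g\notin\mathcal O$;
- real costs $c(s,\alpha)$ with $|c|\le\bar c$.

A belief $b\in\Delta(\mathcal S)$ and an action $\alpha$ determine a law $P_{b,\alpha}$ of the current state and next observation, $(s,o)\in Z=\mathcal S\times(\mathcal O\cup\{g\})$. If $o\in\mathcal O$ has positive probability, $b^{\alpha,o}$ denotes the posterior law of the next state.

We fix a non-empty closed set $\mathcal B\subseteq\Delta(\mathcal S)$ that contains the posteriors of its members. One may always take $\mathcal B=\Delta(\mathcal S)$. The MDPs of [1] are the case in which $o=s'$ and $\mathcal B$ consists of the point masses.

**Definition 2 (Risk Transition Mapping).** A *convex risk measure* is a convex, monotone functional $\rho$ with $\rho(0)=0$ and $\rho(X+t)=\rho(X)+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous. A *risk transition mapping* is a family of convex risk measures $\sigma_{b,\alpha}:\mathbb R^Z\to\mathbb R$ such that $\sigma_{b,\alpha}(X)$ is continuous in $b\in\mathcal B$ and depends only on the values of $X$ on the support of $P_{b,\alpha}$.

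Each $\sigma_{b,\alpha}$ is nonexpansive in the supremum norm. For an MDP, continuity in $b$ is automatic.

**Definition 3 (Regular Risk Measure).** A law-invariant convex risk measure $\rho$ on the bounded random variables of a standard atomless probability space is *regular* if $\rho(t1_A)\to0$ as $\mathbb P(A)\to0$, for every $t>0$.

CVaR, EVaR, and the entropic risk measure are regular. We write $\rho_P(X)$ for the risk of $X$ under a law $P$. Whenever a regular $\rho$ is given, we take $\sigma_{b,\alpha}=\rho_{P_{b,\alpha}}$. Recall that
$$\mathrm{CVaR}_\varepsilon(X)=\inf_{\zeta\in\mathbb R}\{\zeta+\varepsilon^{-1}\mathbb E(X-\zeta)_+\}.$$

**Proposition 1 (Kusuoka representation; [15], [16], [17, Section 4.5]).** *Every law-invariant convex risk measure has the form*
$$\rho(X)=\sup_\nu\Big(\int \mathrm{CVaR}_\varepsilon(X)\,\nu(d\varepsilon)-\chi(\nu)\Big),$$
*where $\nu$ ranges over probability measures on $(0,1]$ and $\inf\chi=0$. If $\rho$ is coherent, $\chi$ can be chosen with values in $\{0,\infty\}$.*

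For a regular coherent $\rho$, define
$$\varphi(p)=\rho(1_A)\quad\text{where }\mathbb P(A)=p,\qquad \theta=\inf\{p:\varphi(p)=1\}.$$

**Lemma 1.** *Let $\rho$ be regular, and let $P,P'$ be laws on a finite set.*

*(a) $\rho\ge\mathbb E$, and $\rho_P(X)$ is continuous in $P$.*

*(b) If $P'\le e^hP$ and $0\le X\le R$, then $\rho_{P'}(X)\le\rho_P(X)+hR$.*

*(c) If $\rho$ is coherent, then $\varphi$ is locally Lipschitz on $(0,1]$, $\theta>0$, and $\varphi(p)<1$ exactly when $p<\theta$. Moreover, $\varphi(1/2)>1/2$ unless $\rho=\mathbb E$.*

*Proof.* (a) The inequality follows from $\mathrm{CVaR}_\varepsilon\ge\mathbb E$. For continuity, couple the two laws so that the resulting variables satisfy $|X'-X|\le R1_A$, where $R$ is fixed and $\mathbb P(A)\to0$ as $P'\to P$. For $0<u<1$, convexity gives
$$\rho(X')\le(1-u)\rho(X)+u\rho\big(X+\tfrac Ru1_A\big)\le\rho(X)+2u\|X\|+u\rho\big(\tfrac Ru1_A\big).$$
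Let $\mathbb P(A)\to0$ and then $u\to0$. The reverse estimate is symmetric.

(b) The infimum defining CVaR may be restricted to $\zeta\in[0,R]$. Hence CVaR under $P'$ is at most $e^h$ times CVaR under $P$, and it exceeds the latter by at most $(1-e^{-h})R\le hR$. Apply Proposition 1.

(c) We have $\varphi(p)=\sup_{\chi(\nu)=0}\int\min(p/\varepsilon,1)\,\nu(d\varepsilon)$. Thus $\varphi$ is non-decreasing and $\varphi(p)/p$ is non-increasing, so $\varphi$ is locally Lipschitz. Regularity gives $\theta>0$, and continuity gives $\varphi(\theta)=1$. If $\rho\ne\mathbb E$, some $\nu$ with $\chi(\nu)=0$ charges $(0,1)$, so $\varphi(1/2)>1/2$. ∎

## III. Problem Formulation

A *policy* $\pi$ maps finite strings over $\mathcal O$ to actions. Policies form a compact space $\Pi$ in the product topology. We call $x=(b,\pi)\in\mathcal B\times\Pi$ a *pair*. If $\alpha$ is its first action, its continuation after $o$ is $x^o=(b^{\alpha,o},\pi(o\,\cdot))$.

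For a bounded terminal cost $V:\mathcal B\to\mathbb R$, the nested risk is
$$J_0(x;V)=V(b),\qquad J_{k+1}(x;V)=\sigma_{b,\alpha}\big[c(s,\alpha)+J_k(x^o;V)\big].\tag{1}$$
The bracket is a function of $(s,o)$, and its second term is zero when $o=g$. We write $J_k(x)=J_k(x;0)$.

**Problem 1.** *With $J(x)=\limsup_{k}J_k(x)$, find a policy attaining $J^*(b)=\inf_\pi J(b,\pi)$.*

With the same convention at $g$, define the Bellman operator
$$\mathfrak DV(b)=\min_{\alpha\in Act}\sigma_{b,\alpha}\big[c(s,\alpha)+V(b^{\alpha,o})\big].$$
A *stationary policy* is a map $\mu:\mathcal B\to Act$, and $\mathfrak D_\mu$ is obtained by using $\alpha=\mu(b)$ in place of the minimum. Induction on $k$ gives three facts:

- $J_k(x;V)$ is convex, monotone, and nonexpansive in $V$.
- $\mathfrak D^kV(b)=\min_\pi J_k(b,\pi;V)$ and $\mathfrak D_\mu^kV(b)=J_k(b,\mu;V)$.
- If $J_j(y)\ge M$ for all pairs $y$, then $J_{k+j}(x)\ge J_k(x;M)$. The same holds with both inequalities reversed.

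**Example 1 (cf. [5]).** Take one non-goal state with cost $1$ and self-loop probability $p<1$. Let $\rho=\mathrm{CVaR}_\varepsilon$ with $\varepsilon\le p$. The hypotheses of [1, Theorem 1] hold. However, $\mathfrak DV\ge V+1$ for all $V\in\mathbb R$, so $J^*=\infty$ and Bellman's equation has no solution.

Properness must therefore depend on the risk measure. Let
$$W_k(x;M)=M+J_k(x;-M).$$
This quantity satisfies (1) with terminal cost $0$ and with $M$ in place of zero at $o=g$. It is the $k$-stage risk when $M$ is charged on arrival, and it is non-decreasing in $M$.

**Definition 4 (Proper Pair).** A pair $x$ is *proper* if the set $\{W_k(x;M):k\ge1,\ M\in\mathbb R\}$ is unbounded both above and below.

Our assumptions are the counterparts of those in [2], [3].

**Assumption 1.** *For each $b\in\mathcal B$, some pair $(b,\pi)$ is proper.*

**Assumption 2.** *Every improper pair $x$ has $J(x)=\infty$.*

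For coherent risk, properness has a simple description. Let $U_k(x)\in[0,1]$ be $J_k(x;1)$ computed with all costs set to zero. This is the nested risk of not having arrived after $k$ stages, and it is non-increasing in $k$.

**Lemma 2.** *Let $\sigma$ be coherent. If $U_k(x)<1$ for some $k$, then $x$ is proper. The converse holds if $c\ge0$. If $c>0$, Assumption 2 holds.*

*Proof.* Let $F(M)$ be $W_k(x;M)$ computed with zero costs. Then $|W_k(x;M)-F(M)|\le k\bar c$. For $M\ge0$, homogeneity gives $F(-M)=-M(1-U_k(x))$, and convexity gives $F(M)\ge-F(-M)$. This proves the first claim.

If $c\ge0$ and $U_k(x)=1$ for all $k$, then $W_k(x;M)\ge F(M)\ge0$ for all $k$ and $M$, so $x$ is improper. Finally, induction in (1) gives $J_k(x)\ge k(\min c)U_k(x)$ when $c>0$. An improper pair has $U_k=1$ for all $k$, so its risk is infinite. ∎

The next lemma makes the two assumptions uniform.

**Lemma 3.** *For constant $M$, the map $x\mapsto J_k(x;M)$ is continuous. Under Assumptions 1 and 2, for each $C>0$ there is an integer $K$ such that, for all $M\ge K$:*

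*(a) each $b$ admits $\pi$ and $1\le k\le K$ with $W_k(b,\pi;-M)<-C$;*

*(b) each $x$ admits $1\le k\le K$ with $W_k(x;M)>C$;*

*(c) each $x$ admits $1\le k\le K$ with $W_k(x;-M)<-C$ or $J_k(x)>C$.*

*If all pairs are proper, the first alternative in (c) can be required for every $x$.*

*Proof.* Since $J_k$ depends on finitely many values of $\pi$, we may fix $\pi$. We use induction on $k$. Let $b_j\to b$, and let $X_j$ and $X$ be the corresponding brackets in (1), set to zero where undefined. The $X_j$ are bounded. They converge to $X$ on the support of $P_{b,\alpha}$, because the posterior is continuous there. Along any subsequence with $X_j\to X'$, Definition 2 gives
$$\sigma_{b_j,\alpha}(X_j)\to\sigma_{b,\alpha}(X')=\sigma_{b,\alpha}(X).$$
This proves continuity.

For each remaining statement, consider the set of beliefs or pairs at which it holds with $K=M=j$. These sets are open and increase with $j$. They cover $\mathcal B$, respectively $\mathcal B\times\Pi$, by the assumptions and the identity $J_k(x)=W_k(x;0)$. By compactness, one of them is the whole space. Increasing $M$ preserves each statement. ∎

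**Proposition 2.** *Under Assumptions 1 and 2, there is $L$ such that $J_N(x)\ge-L$ and $\|\mathfrak D^N0\|\le L$ for all $N$ and $x$. If all pairs are proper, also $J_N(x)\le L$.*

*Proof.* Take $K$ from Lemma 3 with $C=1$, and put $L=\max(K,K\bar c)$. The bounds are clear for $N\le K$. For $N>K$ we use induction. With $k$ from Lemma 3(b),
$$J_N(x)\ge J_k(x;-L)=W_k(x;L)-L\ge-L.$$
With $\pi$ and $k$ from Lemma 3(a),
$$\mathfrak D^N0(b)\le\mathfrak D^kL(b)\le J_k(b,\pi;L)=L+W_k(b,\pi;-L)\le L.$$
If all pairs are proper, the last statement of Lemma 3 likewise gives $J_N(x)\le J_k(x;L)\le L$. ∎

## IV. Risk-Averse SSP Planning with Hidden States

**Theorem 1.** *Consider a POMDP and a risk transition mapping satisfying Assumptions 1 and 2.*

***(i)*** *$J^*$ is finite and continuous. For each $r>0$ there are $C$ and $\gamma<1$ such that*
$$\|\mathfrak D^kV-J^*\|\le C\gamma^k\qquad\text{for all }k\text{ and all }V\text{ with }\|V\|\le r.$$

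***(ii)*** *$J^*$ is the only bounded solution of $V=\mathfrak DV$.*

***(iii)*** *For a stationary policy $\mu$, the equation $V=\mathfrak D_\mu V$ has a bounded solution if and only if $J(\cdot,\mu)$ is bounded. In that case $J(\cdot,\mu)$ is the only one, and $\mathfrak D_\mu^kV$ converges to it uniformly and geometrically for every bounded $V$. If all pairs are proper, this applies to every $\mu$.*

***(iv)*** *A stationary policy $\mu$ is optimal at every belief if and only if $\mathfrak D_\mu J^*=\mathfrak DJ^*$. In particular, an optimal stationary policy exists.*

*Proof.* Let $\mathfrak G$ be $\mathfrak D$ or some $\mathfrak D_\mu$, and suppose that $\sup_N\|\mathfrak G^N0\|<\infty$. We first show that the orbits of $\mathfrak G$ approach each other geometrically.

Let $V,V'$ be bounded. By nonexpansiveness, some $B$ bounds all the norms $\|\mathfrak G^NV\|$ and $\|\mathfrak G^NV'\|$. The numbers $e_N=\|\mathfrak G^NV-\mathfrak G^NV'\|$ are non-increasing and at most $2B$. Take $K$ from Lemma 3 with $C=2B+1$, and put
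$$M=\max(K,3B+2),\qquad t=M-B.$$
We claim that
$$e_{N+K}\le(1-1/t)\,e_N.\tag{2}$$

Fix $b$. Let $\pi$ follow the actions used in computing $\mathfrak G^{N+K}V(b)$, and let $x=(b,\pi)$. Then
$$J_k(x;\mathfrak G^{N+K-k}V)=\mathfrak G^{N+K}V(b),\qquad 0\le k\le K.$$
Hence $J_k(x)\le2B$ for all $k\le K$, which rules out the second alternative of Lemma 3(c). Some $k\le K$ therefore satisfies $J_k(x;M)<M-2B-1$.

For this $k$, consider the convex function
$$f(u)=J_k(x;\mathfrak G^{N+K-k}V+u).$$
We have $f(0)\ge-B$ and $f(t)\le J_k(x;M)<t-B-1$. Thus $f(t)-f(0)\le t-1$. Since $e_N\le t$, convexity gives
$$\mathfrak G^{N+K}V'(b)\le J_k(x;\mathfrak G^{N+K-k}V')\le f(e_N)\le\mathfrak G^{N+K}V(b)+(1-1/t)e_N.$$
Exchanging $V$ and $V'$ proves (2).

Taking $V'=\mathfrak GV$ shows that $\mathfrak G^NV$ converges uniformly and geometrically, with constants depending only on $B$. The limit is a fixed point, and by (2) it does not depend on $V$. It is therefore the only bounded fixed point.

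**(iii)** Proposition 2 gives $J_{k+j}(x)\ge J_k(x;-L)\ge J_k(x)-L$. Hence $-L\le J_k(x)\le J(x)+L$. If $J(\cdot,\mu)$ is bounded, the argument above therefore applies to $\mathfrak D_\mu$, and its fixed point is $\lim_k\mathfrak D_\mu^k0=J(\cdot,\mu)$. Conversely, a bounded solution $V$ gives $\|\mathfrak D_\mu^k0\|\le2\|V\|$. The last claim follows from Proposition 2.

**(i), (ii)** By Proposition 2, the argument applies to $\mathfrak D$, with $B=L+r$. Let $V^*$ be its fixed point. It is continuous, being the uniform limit of the continuous functions $\mathfrak D^k0$. Since $J_k(b,\pi)\ge\mathfrak D^k0(b)$, we have $J^*\ge V^*$. Choose $\mu$ with $\mathfrak D_\mu V^*=\mathfrak DV^*$. By (iii), $J(\cdot,\mu)=V^*$, so $J^*=V^*$.

**(iv)** By (iii), $J(\cdot,\mu)=J^*$ holds exactly when $\mathfrak D_\mu J^*=J^*$. Now use (ii). ∎

**Corollary 1.** *For coherent risk and positive costs, the conclusions of Theorem 1 hold if and only if $J^*(b)<\infty$ for every $b\in\mathcal B$.*

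*Proof.* Assumption 2 holds by Lemma 2. A pair of finite risk is therefore proper, so finiteness of $J^*$ gives Assumption 1. The converse is part of (i). ∎

We next determine when the risk measure can be ignored in checking the assumptions.

**Theorem 2.** *For a regular $\rho$, the following are equivalent.*

*(a) $\rho(-t1_A)\to-\infty$ as $t\to\infty$ whenever $\mathbb P(A)>0$.*

*(b) Assumptions 1 and 2 hold for $\rho$ in every POMDP in which risk-neutral value iteration has the same finite pointwise limit from all constant initial functions.*

*(c) Bellman's equation for $\rho$ is solvable in every MDP with one non-goal state, one action, a positive cost, and a positive probability of arrival.*

*Under (a), the conclusions of Theorem 1 hold in a given POMDP if and only if both of the following hold:*

*(R1) from each belief, some policy arrives with positive probability;*

*(R2) every pair that arrives with probability zero has infinite risk.*

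*Proof.* We begin with the necessity of (R1) and (R2), which does not use (a). Suppose that $\mathfrak D^kM$ tends pointwise to the same finite function $V^*$ for all constants $M$. A pair that never arrives satisfies $J_k(x;M)=M+J_k(x)$. If (R1) failed at $b$, we would have $\mathfrak D^kM(b)=M+\mathfrak D^k0(b)$, a contradiction. If (R2) failed at $x=(b,\pi)$, we would have $V^*(b)\le M+\sup_kJ_k(x)$ for every $M\in\mathbb R$, again a contradiction.

Now assume (a), and let $x$ arrive within $k$ stages with probability $p>0$. Since $\rho\ge\mathbb E$, we have $W_k(x;M)\ge pM-k\bar c$, which is unbounded above.

To get the other direction, fix a history of positive probability that arrives within $k$ stages, and let $M\to-\infty$. In the recursion for $W_k$, every bracket is at most $k\bar c$. By (a), if such a bracket tends to $-\infty$ on an event of positive probability, then so does its risk. Backward induction along the history gives $W_k(x;M)\to-\infty$. Thus $x$ is proper. It follows that (R1) and (R2) imply Assumptions 1 and 2, which proves the last assertion.

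(a)⇒(b). By the first paragraph, (R1) and (R2) hold for the expectation. Since $\rho\ge\mathbb E$, they hold for $\rho$.

(b)⇒(c). Risk-neutral value iteration is a contraction in these MDPs, so Theorem 1 applies.

(c)⇒(a). If arrival has probability $\mathbb P(A)$, Bellman's equation reads $\rho(-V1_A)=-c$. Solvability for every $c>0$, together with monotonicity, gives (a). ∎

For coherent $\rho$, condition (a) says that $\theta=1$. Thus, among regular coherent measures, [1, Theorem 1] is valid as stated exactly when $\theta=1$. This includes any mixture of CVaR and the expectation that gives the expectation positive weight. When $\theta<1$, there is no effective test for well-posedness.

**Proposition 3.** *Fix a regular coherent $\rho$. Consider POMDPs with rational probabilities, unit costs, and $\mathcal B=\Delta(\mathcal S)$. If $\theta=1$, then $J^*$ is finite everywhere exactly when every state has a path to the goal. If $\theta<1$, it is undecidable whether $J^*$ is finite everywhere, even when every step arrives with probability at least a fixed $\eta>0$.*

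*Proof.* The first claim follows from Theorem 2 and Corollary 1. For the second, fix a rational $\eta>0$ with $\eta<\theta$ and $2\eta\le1-\theta$. We use the theorem of Condon and Lipton [18] (see [19, Sections 2 and 4.3]). It states that, for a rational probabilistic automaton with a single initial state, no algorithm distinguishes between the following cases:

1. some word is accepted with probability greater than $1-\eta$;
2. every word is accepted with probability at most $\eta$.

Build a POMDP on the states of the automaton, with $|\mathcal O|=1$. Its actions are the letters and an action *stop*. Each action leads to the goal with probability $\eta$. Otherwise, a letter acts as in the automaton, while *stop* sends accepting states to the goal and all other states to the initial state.

In case 1, play *stop*, then the word, then *stop*. From any initial belief, the last step fails to arrive with conditional probability less than $\eta<\theta$. Hence $U_k<1$ for some $k$, and $J^*$ is finite by Lemma 2 and Theorem 1.

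In case 2, start at the initial state. Under any policy, every step fails to arrive with conditional probability at least $1-2\eta\ge\theta$. Hence $U_k=1$ for all $k$, and the risk is infinite by Lemma 2. ∎

## V. A Finite-Memory Computational Approach

A stationary policy needs the exact belief. A *finite-state controller* instead has a finite memory set $Q$, an initial memory state, an action map $Q\to Act$, and an update map $Q\times\mathcal O\to Q$. It is *$\delta$-optimal* at $b_0$ if its risk there is at most $J^*(b_0)+\delta$.

Truncating an optimal policy is not enough. As in Example 1, the policy used after the truncation may have infinite risk even if it arrives almost surely. We therefore first build one controller whose risk is finite at all beliefs at once. The construction applies the greedy covering rule [20] to a polynomial number of hypotheses about the belief.

**Lemma 4.** *Let $\sigma$ be coherent, let $c\ge0$, and let Assumption 1 hold. There are a finite-state controller $\pi^\circ$ and a constant $L^\circ$ with $J(b,\pi^\circ)\le L^\circ$ for all $b\in\mathcal B$.*

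*Proof.* The functions $\min_\pi U_k(\cdot,\pi)$ are continuous and non-increasing in $k$. By Lemma 2 and compactness, there are $k$ and $\gamma<1$ with $\min_\pi U_k(b,\pi)\le\gamma$ on $\mathcal B$. Let $\mathcal F$ be the finite set of $k$-stage policies, and put $\gamma'=(1+\gamma)/2$. By uniform continuity, there is $\eta>0$ such that, for $\pi\in\mathcal F$ and $b,b'\in\mathcal B$,
$$U_k(b',\pi)\le\gamma\ \text{ and }\ \|b-b'\|_1\le\eta\quad\Longrightarrow\quad U_k(b,\pi)\le\gamma'.\tag{3}$$

*Step 1: few hypotheses suffice.* We claim that there is $C$ such that, for each $H\ge1$, the set $\mathcal B$ splits into at most $(CH)^{n^2}$ classes with two properties. Beliefs in one class have the same support. Their posteriors after any possible history of length at most $H$ are within $\eta$ of each other in $\ell_1$.

Let $p_0\in(0,1)$ be a lower bound on the positive values of $T$. For small $\xi\in(0,1)$, put $\Lambda=H\log(1/p_0)+\log(1/\xi)$. Cut $\mathbb R$ into $(-\infty,-\Lambda)$, $(\Lambda,\infty)$, and $\lceil2\Lambda/\xi\rceil$ intervals of length at most $\xi$. Classify $b$ by its support and by the pieces containing the numbers $\log(b_j/b_i)$, for $i,j$ in the support. For fixed $\xi$, the number of classes is as claimed.

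Fix a history. Let $\ell_i\in\{0\}\cup[p_0^H,1]$ be its probability from state $i$, and let $I=\{i:b_i\ell_i>0\}$. The posterior from $b$ is the mixture of the posteriors from the states $i\in I$, with weights
$$w_i=\Big(\sum_{j\in I}\frac{b_j\ell_j}{b_i\ell_i}\Big)^{-1}.$$
Let $b'$ lie in the same class, with weights $w_i'$. If $\log(b_j/b_i)>\Lambda$ for some $j\in I$, then $w_i,w_i'\le\xi$. Otherwise, corresponding terms of the two sums either agree within a factor $e^\xi$ or are both at most $\xi$. Both sums are at least $1$, so they agree within a factor $e^\xi+n\xi$. In either case $|w_i-w_i'|\le e^\xi-1+n\xi$. Choosing $\xi$ with $n(e^\xi-1+n\xi)\le\eta$ proves the claim.

*Step 2: serving every hypothesis.* Choose $j$ so large that $H=jk$ satisfies
$$(1-1/|\mathcal F|)^j(CH)^{n^2}<1.$$
Define an $H$-stage policy $\pi$ that keeps a list, initially holding one representative of each class. At the start of each block of $k$ stages, it does the following.

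1. It deletes the representatives under which the observed history is impossible.
2. It selects a member of $\mathcal F$ that has $U_k\le\gamma$ at the current posteriors of as many listed representatives as possible.
3. It deletes those representatives and plays the selected member.

Each block removes at least a fraction $1/|\mathcal F|$ of the list. Hence the list is empty after $j$ blocks, on every history.

Let $b$ be the true initial belief. On a possible history, its representative is never deleted by rule 1. Unless the goal is reached first, it is therefore deleted by rule 3. At that moment, (3) shows that the risk of not arriving by stage $H$ is at most $\gamma'$. By monotonicity and backward induction, $U_H(b,\pi)\le\gamma'$.

*Step 3: repetition.* Let $\pi^\circ$ restart $\pi$ every $H$ stages. This requires finite memory. With $L^\circ=H\bar c/(1-\gamma')$,
$$J_H(b,\pi;L^\circ)\le H\bar c+\gamma'L^\circ=L^\circ\qquad\text{for all }b\in\mathcal B.$$
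Thus $J_{iH}(b,\pi^\circ)\le L^\circ$ for all $i$. Since $c\ge0$, the sequence $J_N(b,\pi^\circ)$ is non-decreasing, and the lemma follows. ∎

Let $m\le n$ be the largest support size of a belief in $\mathcal B$. In the bounds below, constants may depend on the POMDP, $\rho$, and $b_0$.

**Theorem 3.** *Let $\rho$ be regular and coherent, let $c\ge0$, and let Assumptions 1 and 2 hold. For each $b_0\in\mathcal B$ and all small $\delta>0$, there is a $\delta$-optimal controller with*
$$O\big(\delta^{-(m-1)}\log^{4m}(1/\delta)\big)$$
*memory states.*

*Proof.* By Theorem 1(i), some $K=O(\log(1/\delta))$ satisfies $\mathfrak D^KL^\circ(b_0)\le J^*(b_0)+\delta/2$. Put $R=1+K\bar c+L^\circ$ and $h=\delta/(4K^2R)$.

For beliefs with a common support, we use Hilbert's projective metric [21],
$$d_H(b,b')=\log\max_i\frac{b_i}{b_i'}-\log\min_i\frac{b_i}{b_i'}.$$
A Bayes update does not increase $d_H$, because inequalities $ub'\le b\le vb'$ survive multiplication by a non-negative matrix. Also, $P_{b,\alpha}\le e^{d_H(b,b')}P_{b',\alpha}$.

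Define a rounded model that starts at $b_0$. After each update, it rounds every finite value $\log(b_i/\max_jb_j)$ down to a multiple of $h$ and renormalizes. Rounding preserves the support and moves the belief by at most $h$ in $d_H$. Along any history of length at most $K$, the true and rounded beliefs are therefore within $Kh$.

With terminal cost $L^\circ$, all values in both models lie in $[0,R]$. By Lemma 1(b) and nonexpansiveness, the $K$-stage risks of any policy in the two models differ by at most $K\cdot KhR=\delta/4$.

Solve the rounded model by backward induction. The controller stores the stage and the rounded belief, follows this solution for $K$ stages, and then switches to $\pi^\circ$. Its risk is at most
$$\mathfrak D^KL^\circ(b_0)+2\cdot\delta/4\le J^*(b_0)+\delta.$$

It remains to count states. One rounded update increases the logarithm of the ratio between the largest and smallest positive coordinates by at most $\log(n/p_0)+h$. Each rounded belief is thus specified by its support, the index of a largest coordinate, and at most $m-1$ integers of size $O(K/h)$. The controller has $O(K(K/h)^{m-1})$ states, and $K/h=O(K^4/\delta)$. ∎

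For the expectation, concavity of the value function reduces the count to $\tilde O(\delta^{-(m-1)/2})$; see the Appendix. We now show that no other regular coherent measure allows a smaller exponent than $m-1$.

## VI. A Worst-Case Example

**Theorem 4.** *Let $\rho\ne\mathbb E$ be regular and coherent, and let $m\ge3$ and $\xi>0$. There is a POMDP with non-negative costs, only proper pairs, and supports of size at most $m$, together with a belief $b_0$, such that every $\delta$-optimal controller has at least $\delta^{-(m-1)+\xi}$ states for all small $\delta$.*

*Proof.* In the example, the environment writes random digits into the belief and the agent must later repeat them. Risk aversion makes the penalty linear in the agent's error.

Put $d=m-1$ and $a=1/(4d)$. Fix $p\in(0,\theta)$, so that $\lambda=\varphi(p)\in(0,1)$. Let $N$ be a large integer, $r=1/(4N)$, and $Act=\{0,\dots,N-1\}$. On $(0,1]$, the function $\varphi$ is locally Lipschitz, non-decreasing, and not constant. Hence it has a positive derivative at some $q\in(0,1)$. We fix a small $w>0$ below.

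*Step 1: the model.* A state consists of a mode, which is determined by the observations, and a hidden variable. The set $\mathcal B$ consists of the beliefs concentrated on one mode.

There are three phases, followed by a test. Each phase starts with a *coin step* of cost $1$. With probability $p$, it announces "repeat," and a cost-free *body step* leads back to the coin step. Otherwise it announces "exit," and the next phase begins. The hidden variable changes only as described below, and nothing else is observed.

- **Write.** The hidden variable $z\in\{0,\dots,d\}$ starts at $0$; this defines $b_0$. The body announces a uniform vector $u\in\{0,\dots,N-1\}^d$. It keeps $z$ with probability $r$, resets it to $i\ge1$ with probability $u_i/(Nd)$, and otherwise resets it to $0$.
- **Select.** The mode holds an index $i\in\{1,\dots,d\}$, initially $1$, which the body advances cyclically. On exit, the hidden variable becomes $+$ with probability $1/4$ if $z=i$ and with probability $1/2$ otherwise. It becomes $*$ with probability $a$, and $-$ with the remaining probability.
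- **Read.** Under action $v$, the body turns $*$ into $+$ with probability $v/N$, keeps it with probability $r$, and otherwise turns it into $-$.
- **Test.** A cost-free step announces a fair coin and replaces the hidden variable by a bit. The bit is $1$ with probability $q+w$ in the cases (heads, $+$) and (tails, not $+$), and with probability $q-w$ otherwise. A last step charges the bit and moves to the goal.

All supports have size at most $m$. The law of the observations does not depend on the policy.

At the test, $U_2=0$. If $U_k\le u<1$ after the exit of a phase, then $U_{k+1}\le\lambda+(1-\lambda)u<1$ at its coin step, and the same bound holds for $U_{k+2}$ at its body. By Lemma 2, all pairs are proper.

*Step 2: the penalty for a wrong digit.* A write changes $y_i=d\,\mathbb P(z=i)$ to $ry_i+u_i/N$. Hence
$$y_i=\sum_{l\ge1}r^{l-1}u_{il}/N,$$
where $u_{il}$ is the $i$th entry of the $l$th most recent vector, or zero if there is no such vector. After $t$ reads with actions $v_1,\dots,v_t$, we have $\mathbb P(+)=1/2+e$, where
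$$e=a\Big(\sum_{l\le t}r^{l-1}v_l/N-y_i\Big).$$
In either sum, the terms after position $l$ add up to a number in $[0,r^l]$. If $v_l=u_{il}$ for all $l\le t$, then $|e|\le ar^t$. If the first wrong digit is at position $l\le t$, then
$$|e|\ge a(r^{l-1}/N-r^l)=3ar^l\ge3ar^t.$$

Given the fair coin, the bit equals $1$ with probability $q\pm2we$. The risk of the test is therefore
$$G(e)=\varphi(\tfrac12)\,\varphi(q+2w|e|)+\big(1-\varphi(\tfrac12)\big)\,\varphi(q-2w|e|).$$
As $w\to0$, uniformly in $|e|\le1/2$,
$$G(e)-G(0)=2w|e|\big[(2\varphi(\tfrac12)-1)\varphi'(q)+o(1)\big].$$
The leading coefficient is positive by Lemma 1(c). We can thus fix $w$ and $\kappa>0$ with $\kappa|e|\le G(e)-G(0)\le2\kappa|e|$. After $t$ reads, any wrong digit then raises the risk of the test by at least $\kappa ar^t$ over its value for the correct digits.

*Step 3: coin steps are linear.* Suppose the cost of the last step is deleted. All policies then have the same risk $\beta$. By Theorem 1(ii), $\beta$ equals $3/(1-\lambda)$, $2/(1-\lambda)$, $1/(1-\lambda)$, and $0$ in Write, Select, Read, and Test, since these values solve Bellman's equation.

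With the last cost restored, monotonicity gives $J\ge\beta$, and induction gives $J_k\le\beta+1$. At a coin step, "repeat" therefore has at least the risk of "exit," under every policy. Passing to the limit in (1) gives
$$J(\text{coin})=1+\lambda J(\text{repeat})+(1-\lambda)J(\text{exit}).\tag{4}$$

Let $\pi^*$ be a policy that always plays the correct digits, and let $\pi$ be any controller. At each observation history up to the start of the test, let $D$ be the remaining risk under $\pi$ minus that under $\pi^*$. By Step 2 and monotonicity of the finite-horizon risks, $D\ge0$ at all these histories.

Consider a Write body, and let $X$ and $Y$ be the remaining risks after it under $\pi$ and $\pi^*$. Suppose that $X-Y\ge D_0\ge0$ outside a set $A$ of vectors with $\mathbb P(A)\le p$. Then $Y\le X-D_0+D_01_A$, so subadditivity gives
$$\rho(X)-\rho(Y)\ge(1-\lambda)D_0.\tag{5}$$

*Step 4: counting.* Call a sequence of $t$ written vectors *stored* if, for every $i$, the controller plays the correct $t$ digits when the next announcements are: exit, $i-1$ repeats, exit, $t$ repeats. The memory state after the writes determines all these actions. Hence at most $|Q|$ of the $N^{dt}$ sequences are stored.

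After a sequence that is not stored, Step 2 and (4) give
$$D\ge D_t:=\kappa ar^t\lambda^{d+t}(1-\lambda)^3.$$

Now consider a history of $t-j$ writes of which less than a fraction $p^j$ of the extensions to length $t$ are stored. We claim that $D\ge(\lambda(1-\lambda))^jD_t$ there. For $j=0$, this is the preceding bound. For $j\ge1$, Markov's inequality shows that all but a fraction $p$ of the next vectors satisfy the hypothesis for $j-1$. The claim then follows from (4) and (5).

Taking $j=t$, we conclude that $|Q|<(pN^d)^t$ implies
$$J(b_0,\pi)-J^*(b_0)\ge\kappa'\Big(\frac{\lambda^2(1-\lambda)}{4N}\Big)^t,\qquad\kappa'=\kappa a\lambda^d(1-\lambda)^3.$$
Choose the largest $t$ for which the right side exceeds $\delta$. Every $\delta$-optimal controller then has $|Q|\ge(pN^d)^t=\Omega(\delta^{-\omega_N})$, where
$$\omega_N=\frac{\log(pN^d)}{\log\big(4N/(\lambda^2(1-\lambda))\big)}.$$
Since $\omega_N\to d$, we may fix $N$ with $\omega_N>m-1-\xi$. ∎

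## VII. Conclusions

We corrected the Bellman theorem of [1] and extended it to hidden states, convex risk, signed costs, and improper policies, with a uniform geometric rate. We also showed that, for $m\ge3$, every regular coherent measure other than the expectation has worst-case memory exponent exactly $m-1$. Our policies are deterministic, arrival is observed, and the constants in Theorem 1 come from compactness. The memory exponent for $m=2$ and for randomized controllers remains open.

## Appendix

### A. CVaR and EVaR

Let $\varepsilon\in(0,1)$. For $\mathrm{CVaR}_\varepsilon$, we have $\varphi(p)=\min(p/\varepsilon,1)$. For $\mathrm{EVaR}_\varepsilon$,
$$\varphi(p)=\inf_{\zeta>0}\frac1\zeta\log\frac{pe^\zeta+1-p}{\varepsilon}.$$
This equals $1$ if $p\ge\varepsilon$, and a large $\zeta$ shows that it is below $1$ if $p<\varepsilon$. The choice $\zeta=\log(1/p)$ gives $\varphi(p)\le\log(2/\varepsilon)/\log(1/p)$, which tends to $0$ with $p$. Both measures are therefore regular, with $\theta=\varepsilon$.

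The reachability assumption of [1] has the following sharp repair for any regular coherent $\rho$.

*If, for some $\tau$, every pair fails to arrive within $\tau$ stages with probability less than $\theta^\tau$, then all pairs are proper.*

Indeed, suppose that $U_k(x)=1$ with $k\ge1$, and let $A$ be the event that $o\ne g$ and $U_{k-1}(x^o)=1$. The bracket defining $U_k(x)$ is at most $u+(1-u)1_A$ for some $u<1$. Hence $\varphi(\mathbb P(A))=1$ and $\mathbb P(A)\ge\theta$. By induction, $x$ fails to arrive within $k$ stages with probability at least $\theta^k$. Under the stated condition, $U_\tau<1$ for every pair, and Lemma 2 applies. When $\theta<1$, the model of Example 1 with $p=\theta$ shows that the inequality must be strict.

### B. The risk-neutral benchmark

For comparison, we prove that $\tilde O(\delta^{-(m-1)/2})$ states suffice in Theorem 3 when $\rho=\mathbb E$. The argument is the classical approximation of concave functions [22], in the form used in [23], and we claim no novelty for it.

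Keep $K$ and $R$ from the proof of Theorem 3. On $\Delta(\mathcal S)$, each $f=\mathfrak D^jL^\circ$ with $j\le K$ is a minimum of linear functions with coefficients in $[0,R]$. Let $\ell_b$ be one that is active at $b$. Let $v_b$ be its coefficient vector on the support of $b$, shifted to have sum zero.

For a fixed support of size at most $m$, the points $b-v_b/R$ lie in a bounded set of dimension at most $m-1$. Cut this set into $O(h^{-(m-1)})$ cells of Euclidean diameter at most $h$, and label $b$ by its support and its cell. If $b$ and $b'$ have the same label, the inequality $4\langle y,y'\rangle\le\|y+y'\|_2^2$ gives
$$\ell_{b'}(b)-f(b)\le\langle v_{b'}-v_b,\,b-b'\rangle\le Rh^2/4.$$
Hence $f(\mathbb Eb)\le\mathbb Ef(b)+Rh^2/4$ for any random belief with a fixed label.

Build the controller forward in time. To each memory state at stage $t$, attach the conditional law of the system state given that memory state. The controller plays the action that is optimal for $\mathfrak D^{K-t}L^\circ$ at this law. It then stores the label, for $\mathfrak D^{K-t-1}L^\circ$, of the resulting posterior. The law attached to the new memory state is an average of posteriors with that label, so each stage loses at most $Rh^2/4$.

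After $K$ stages, the controller switches to $\pi^\circ$. With $h^2=2\delta/(KR)$, it is $\delta$-optimal and has $O(Kh^{-(m-1)})=\tilde O(\delta^{-(m-1)/2})$ states.
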